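# THE CRITICAL SHOCK SIZE FOR SADDLE POINTS IN FINANCIAL IMMUNIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

With one liability and no short sales, a maxmin bond portfolio is characterized by a saddle point, and hence by a single worst shock. With several liabilities or short positions the surplus is no longer convex in the shock. We determine when the saddle point survives, for deterministic payments on finitely many dates and one instantaneous shock.

Every convex set of shocks satisfying a closedness and nondegeneracy condition has a critical size. Up to that size, maxmin equals minmax for every balance sheet. Beyond it, the equality fails for some long-only, fairly priced and fully funded one. For forward rate shocks bounded in root mean square over $T$ years, the critical size is exactly $\pi/(2T)$. For polyhedral sets it is zero or infinite.

For ellipsoids the critical size is also a computational threshold. Up to it, the maxmin problem is solvable to any accuracy in polynomial time. For every $\varepsilon>0$, the problem is NP-hard over the class of ellipsoids whose size is at most $1+\varepsilon$ times the critical one.

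**Key Words and Phrases**

Maxmin Portfolio, Multiple Liabilities, Saddle Point Condition, Worst Shock, Hidden Convexity.

## I. Introduction

Immunization began with Redington's (1952) problem of protecting a stream of liabilities against changes in interest rates. Its maxmin theory, however, grew around a single liability. Fisher and Weil (1971) immunized one payment, Bierwag and Khang (1979) showed that their strategy is maxmin, and Prisman (1986) expressed it as a saddle point. Balbás and Ibáñez (1995) extended the saddle point conditions to models without immunized portfolios. They applied them to the shocks of Fong and Vasicek (1984) and to bounded shocks, and computed the worst shock as the size $\lambda$ of the shocks varies.

Their conclusion is a strong one: an infinite family of shocks can be replaced by one scenario, which gives the exact guaranteed amount. Its proof needs the value of the portfolio to be convex in the shock. Convexity is generally lost once there are liabilities on two dates, or a short position.

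Later work has not removed this obstacle. Shiu (1988) gives conditions for immunizing several liabilities against special shifts, and Balbás and Romera (2007) formulate maximin hedging in Banach spaces. Luxenberg, Schiele and Boyd (2024) obtain an exact convex solution and a single worst yield curve, for long-only portfolios. De Vries and Toda (2026) allow general liabilities and short sales. They point out that the objective is not convex, and solve the problem to first order as the shock size tends to zero.

In this paper we treat the exact problem, for deterministic payments and one instantaneous shock. The main results are the following.

1. Each convex shock set satisfying hypothesis H2 below has a critical size $\lambda^*$. Maxmin equals minmax for all balance sheets if and only if $\lambda\le\lambda^*$ (Theorem 3.1).
2. For polyhedral sets, $\lambda^*$ is zero or infinite. The two sets studied by Balbás and Ibáñez fall on opposite sides (Theorem 4.1).
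3. For a Hilbert ball, $\lambda^*>0$ if and only if the integrated shocks form an algebra (Theorem 4.2). For root mean square shocks, $\lambda^*=\pi/(2T)$ (Theorem 4.3). This is 524 basis points for a horizon of thirty years, whatever the number of dates and the leverage.
4. For ellipsoids, the maxmin problem is polynomial up to the critical size, and NP-hard in the worst case arbitrarily close above it (Theorem 5.2).

The mechanism is that the set of shocked discount factors may be convex although the surplus is not. This idea has precedents. Polyak (2001) proved that a smooth regular map takes small balls to convex sets, and derived local duality results. Reißig (2007) gave a necessary and sufficient criterion for the image of a ball under a diffeomorphism to be convex. Our formula for a fixed finite set of dates is an instance of his criterion. Convexity after an exponential substitution also underlies the work of Chandrasekaran and Shah (2016), and is a hypothesis in Averkov *et al.* (2025). To our knowledge the threshold for general convex sets, its necessity for saddle points, the constant $\pi/2$ and the matching hardness result are new.

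Section II presents the model, and Section III proves that the critical size exists. Section IV evaluates it. Section V deals with computation and examples, and Section VI concludes. The proofs are in the Appendix.

## II. Maxmin Portfolios with Several Liabilities

Fix a time interval $[0,T]$ and a planning period $m\in[0,T]$. A *balance sheet* consists of:

- a nonempty finite set of dates $F\subset[0,T]\setminus\{m\}$;
- $n$ bonds and a stream of liabilities, with known nonnegative payments on $F\cup\{m\}$;
- a nonempty compact convex set $Q^*\subset\mathbb R^n$ of feasible portfolios, which may contain short positions.

Let $b_i(t)$ and $l(t)$ be the payments at $t$ of bond $i$ and of the liabilities, carried to time $m$ at the current forward rates. The net payment of portfolio $q$ is $a_t(q)=\sum_i q_ib_i(t)-l(t)$. If the forward rates receive the shock $k$, the surplus at $m$ becomes

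$$V(q,k)=\sum_{t\in F\cup\{m\}}a_t(q)\,e^{h_k(t)},\qquad h_k(t)=\int_t^m k(s)\,ds. \tag{1}$$

A balance sheet is called *plain* if each bond costs the present value of its payments, the capital equals the present value of the liabilities, and $Q^*$ is the set of all long-only portfolios that invest this capital.

The admissible shocks form the set $\lambda K$, where $K$ gives their shape and $\lambda>0$ their size. We make two assumptions throughout.

**H1:** $K$ is a convex set of integrable functions on $[0,T]$.

**H2:** For every $F$, the set $K_F=\{(h_k(t))_{t\in F}:k\in K\}$ is closed and has the origin in its interior.

Hypothesis H2 allows small independent moves at all dates. It excludes pure factor models, which appear as a limit in Section V.

Portfolio $q$ guarantees $\overline V(q)=\inf_{k\in\lambda K}V(q,k)$. This function is upper semicontinuous, so a maxmin portfolio exists. We ask whether

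$$\max_{q\in Q^*}\ \inf_{k\in\lambda K}V(q,k)=\inf_{k\in\lambda K}\ \max_{q\in Q^*}V(q,k). \tag{2}$$

The left side never exceeds the right. If it is strictly smaller, every single stress scenario understates the capital that the investor needs.

## III. The Saddle Point Conditions and the Critical Size

A pair $(q^*,k^*)\in Q^*\times\lambda K$ is a *saddle point* if

$$V(q,k^*)\le V(q^*,k^*)\le V(q^*,k)\qquad\text{for all }q\in Q^*,\ k\in\lambda K.$$

In that case (2) holds and $q^*$ is maxmin.

Products, exponentials and logarithms of vectors will be taken coordinate by coordinate. Define

$$D_F(\lambda)=\{e^h:h\in\lambda K_F\},\qquad \lambda_F^*=\sup\{\lambda>0:D_F(\lambda)\text{ is convex}\},\qquad \lambda^*=\inf_F\lambda_F^*,$$

where the supremum of the empty set is zero. We call $\lambda^*$ the *critical size* of $K$. Adding dates cannot increase $\lambda_F^*$, because projections preserve convexity.

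**Theorem 3.1.** Assume H1 and H2, and let $\lambda>0$.

i) $D_F(\lambda)$ is convex if and only if $\lambda\le\lambda_F^*$.

ii) If $\lambda\le\lambda_F^*$, then (2) holds for every balance sheet with dates $F$. If $K_F$ is also bounded, each of them has a saddle point.

iii) If $\lambda>\lambda_F^*$, then (2) fails for some plain balance sheet with dates $F$.

Therefore (2) holds for all balance sheets if and only if $\lambda\le\lambda^*$.

**Proof.** See the Appendix. □

The failure in iii) needs no short sales, mispriced bonds or initial deficit. Up to the critical size, on the other hand, first order conditions determine the solution.

**Proposition 3.2.** Let $\lambda\le\lambda_F^*$. Then $(q^*,k^*)$ is a saddle point if and only if $q^*$ maximizes $V(\cdot,k^*)$ over $Q^*$ and $k^*$ minimizes over $\lambda K$ the linear functional

$$k\mapsto\sum_{t\in F}a_t(q^*)\,e^{h_{k^*}(t)}\,h_k(t). \tag{3}$$

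**Proof.** See the Appendix. □

Expression (3) is the usual first order sensitivity, measured on the shocked curve instead of the current one. Thus a shock that is worst according to its own sensitivities is worst globally.

## IV. How Large is the Critical Size?

### A. The case of linear bounds

Suppose that $K_F$ is a polyhedron. Since $h(m)=0$, the inequality of each facet can be written uniquely as

$$\sum_{t\in F\cup\{m\}}\nu_th(t)\le1,\qquad\text{with }\sum_{t\in F\cup\{m\}}\nu_t=0. \tag{4}$$

**Theorem 4.1.** If every facet (4) has exactly one positive coefficient, then $\lambda_F^*=\infty$. Otherwise $\lambda_F^*=0$.

**Proof.** See the Appendix. □

For the Fong and Vasicek shocks, $K$ consists of the integrable $k$ such that $k(t)-t$ is nonincreasing.¹ Then $K_F$ is the set where $h(t)+t^2/2$ is convex on $F\cup\{m\}$. Each defining inequality bounds $h$ at one date by its values at the two neighbouring dates. Hence $\lambda^*=\infty$, and (2) extends to all liability streams and all shock sizes.

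For the bounded shocks of Balbás and Ibáñez, $K$ is defined by $|k(s)-k(s')|\le1$ for all $s,s'$. Take four dates $t_0<t_1<t_2<t_3$, one of them $m$, and let $\bar k_j$ be the mean of $k$ on $[t_{j-1},t_j]$. Then $K_F$ is given by $|\bar k_i-\bar k_j|\le1$. The facet $\bar k_3-\bar k_1\le1$ has positive coefficients at both $t_1$ and $t_2$. Hence $\lambda^*=0$, and (2) fails for some plain balance sheet however small the shocks are.

### B. The case of quadratic bounds

Let $K$ be the closed unit ball of a Hilbert space $H$ of integrable shocks. We assume that the functionals $k\mapsto h_k(t)$, $t\ne m$, are continuous and linearly independent. We identify $k$ with $h_k$, so that products in $H$ are pointwise products of integrated shocks.

If $S$ is the Gram matrix of these functionals for $t\in F$, then $K_F$ is the unit ball of

$$\|x\|_F=(x^{\top}S^{-1}x)^{1/2}=\min\{\|u\|:u\in H,\ u|_F=x\}.$$

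In a Gaussian model, $S$ is the covariance matrix of the $h(t)$ and $\lambda K_F$ is a confidence ellipsoid. Put

$$\kappa=\sup_{\|u\|=1}\ \inf_{c\in\mathbb R}\|u^2-cu\|, \tag{5}$$

with $\kappa=\infty$ if some square lies outside $H$. Define $\kappa_F$ in the same way on $(\mathbb R^F,\|\cdot\|_F)$.

**Theorem 4.2.** Under these assumptions:

i) $\lambda_F^*=1/\kappa_F$ and $\lambda^*=1/\kappa$.

ii) $\lambda^*>0$ if and only if $H$ is closed under products.

iii) If $F$ has at least two dates, then $\lambda_F^*\sqrt{S_{tt}}\le4$ for every $t\in F$.

**Proof.** See the Appendix. □

For the most natural quadratic bound, the constant can be found exactly.

**Theorem 4.3.** Let the admissible shocks be those with $\frac1T\int_0^Tk(s)^2ds\le\lambda^2$. Then every balance sheet has a saddle point if and only if

$$\lambda T\le\frac{\pi}{2}.$$

If $\lambda T>\pi/2$, some plain balance sheet has none.

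**Proof.** See the Appendix. □

The critical size is about 524 basis points for $T=30$, 314 for $T=50$ and 157 for $T=100$. It does not depend on $m$. Thus the nonconvex problem has a single worst scenario for shocks that are far from infinitesimal.

## V. Solving the Maxmin Problem

Throughout this section we work with the quadratic bounds of Section IV.B.

### A. An algorithm for the worst shock

Fix a portfolio whose vector $a=(a_t(q))_{t\in F}$ is not zero. Put $\varphi(h)=\sum_{t\in F}a_te^{h(t)}$, and let $\varphi^*$ be its minimum on $\lambda K_F$. Start at $h_0=0$. Given $h_j$, compute

$$g_j=a\,e^{h_j},\qquad \hat h_j=-\lambda\,\frac{Sg_j}{\sqrt{g_j^{\top}Sg_j}},$$

and let $h_{j+1}$ minimize $\varphi$ on the segment from $h_j$ to $\hat h_j$. This is the method of Frank and Wolfe (1956). The point $\hat h_0$ is the worst shock of first order analysis, and later steps repeat that analysis on the current shocked curve.

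**Theorem 5.1.** If $0<\lambda<\lambda^*$, there is $r<1$, depending only on $\lambda$ and $H$, such that

$$\varphi(h_j)-\varphi^*\le r^j\,(\varphi(0)-\varphi^*)$$

for every balance sheet, every such portfolio and every $j$.

**Proof.** See the Appendix. □

The rate is therefore independent of the dates, the bonds and the leverage.²

### B. The computational threshold

Consider the following problem. The data are rational: a positive definite matrix $S$ of order at least two, a size $\lambda$, the net payments of finitely many portfolios whose convex hull is $Q^*$, and an accuracy $\tau>0$. We must find the maxmin value within $\tau$, and a portfolio that guarantees it within $\tau$.

**Theorem 5.2.**

i) On instances with $\lambda\le\lambda_F^*$, the problem can be solved in time polynomial in the binary length of the data.

ii) For every fixed $\varepsilon>0$, the problem is NP-hard on instances with $\lambda\le(1+\varepsilon)\lambda_F^*$. This remains true with a single feasible portfolio, and with all numerators and denominators bounded by a polynomial in the number of dates.

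**Proof.** See the Appendix. □

Part ii) is a worst case statement. It uses specially constructed, ill-conditioned matrices and highly levered positions. It does not say that each particular shock set becomes hard beyond its critical size.

### C. Some examples

*Two bonds.* Take root mean square shocks, $m=T/2$ and $F=\{0,T\}$. Then $\lambda K_F$ is the disc of radius $\lambda T/\sqrt2$, and (5) gives $\lambda_F^*=2/T$. Let $l(0)=l(T)=1$. One bond pays 1 at $0$ and at $m$, and the other pays 1 at $m$ and at $T$, all amounts being valued at $m$. The surplus of the portfolio $(q,1-q)$, $0\le q\le1$, is

$$1-(1-q)e^{h(0)}-qe^{h(T)}.$$

By symmetry and concavity, $q=1/2$ is maxmin. With $\xi=\lambda T/2$, the two sides of (2) are

$$1-\max_\theta e^{\xi\cos\theta}\cosh(\xi\sin\theta)\qquad\text{and}\qquad 1-e^{\xi}.$$

They agree for $\xi\le1$ by Theorem 3.1. For $\xi>1$ they differ, because the logarithm of the function being maximized has a critical point at $\theta=0$ with second derivative $\xi^2-\xi>0$. This one balance sheet loses its saddle point exactly at $\lambda_F^*$.

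*Correlated forward rates.* Let the shock have covariance $\sigma^2e^{-\beta|s-t|}$. The associated norm is

$$\sigma^2\|k\|^2=\tfrac12k(0)^2+\tfrac12k(T)^2+\tfrac1{2\beta}\int_0^Tk'^2+\tfrac\beta2\int_0^Tk^2 .$$

If $\|k\|=1$, then $\|k\|_\infty\le\sigma$ and $\|k\|_{L^2}\le\sigma\sqrt{2/\beta}$. Let $u=h_k$, and let $c$ be the midpoint of its range. The shock corresponding to $u^2-2cu$ is $\psi k$, where $\psi=2(u-c)$ satisfies $|\psi|\le\int|k|\le\sigma\sqrt{2T/\beta}$. Since $(\psi k)'=\psi k'-2k^2$,

$$\|\psi k\|\le\|\psi\|_\infty+\frac{2\|k^2\|_{L^2}}{\sigma\sqrt{2\beta}}\le\sigma\Big(\sqrt{2T/\beta}+2/\beta\Big).$$

The right side bounds $\kappa$. For $\sigma=1\%$, $\beta=0.2$ and $T=30$, every balance sheet has a saddle point up to at least 3.66 standard deviations.

*Factor models.* Let the covariance be $\Gamma_0+\varepsilon^2\Gamma_1$, where $\Gamma_0\neq0$ has finite rank and $\Gamma_1$ satisfies the assumptions of Section IV.B. Then $\lambda^*=O(\varepsilon)$, so the residual risk is what keeps the critical size positive.

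To see this, let $H_0$ be the finite dimensional span of the integrated factors. The powers of a nonconstant continuous function are linearly independent, so some $u\in H_0$ has $u^2\notin H_0$. Choose $F$ and $\nu\in\mathbb R^F$ such that $\nu$ annihilates $H_0$ and $\nu\cdot u^2=1$. The dual norm of $\nu$ is $O(\varepsilon)$, while $\|u\|_F$ stays bounded as $\varepsilon\to0$. Hence $\kappa_F$ is at least a positive constant times $1/\varepsilon$.

## VI. Conclusions

The saddle point approach to immunization does not need a single liability, nor the absence of short sales. Under H1 and H2 it applies to every balance sheet exactly when the shocks do not exceed a critical size. This size is infinite for the Fong and Vasicek shocks, zero for the bounded shocks of Balbás and Ibáñez, and $\pi/(2T)$ for root mean square shocks.

For quadratic bounds, an investor can compare the chosen stress level with this one number. Below it, one scenario gives the exact guaranteed surplus, and the exact problem can be solved efficiently. Above it, the first property fails for some balance sheets, and no efficient method covers all covariance matrices unless P = NP.

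We have not considered random liabilities, or repeated shocks with rebalancing.

## Appendix

**Proof of Theorem 3.1.** i) Suppose that $D_F(\lambda)$ is convex. Let $x,y\in\lambda K_F$, $s\in[0,1]$ and $0<\theta<1$. The map

$$\Psi(z)=\log\big[(1-s)e^{(1-\theta)z+\theta x}+se^{(1-\theta)z+\theta y}\big]$$

sends $\lambda K_F$ into itself, because both $\lambda K_F$ and $D_F(\lambda)$ are convex. Moreover,

$$\Psi(z)=(1-\theta)z+\log[(1-s)e^{\theta x}+se^{\theta y}].$$

Its iterates therefore converge to $\theta^{-1}\log[(1-s)e^{\theta x}+se^{\theta y}]$, which lies in the closed set $\lambda K_F$. This says that $D_F(\theta\lambda)$ is convex.³

Next, convexity of $D_F(\lambda)$ means that $\lambda^{-1}\log[(1-s)e^{\lambda x}+se^{\lambda y}]\in K_F$ for all $x,y\in K_F$ and $s\in[0,1]$. This condition is closed in $\lambda>0$, and i) follows.

ii) The surplus is affine in $q$ and affine in $f=e^h\in D_F(\lambda)$. Both sets are convex and $Q^*$ is compact, so the minimax theorem (Sion (1958)) gives (2). If $K_F$ is bounded, then $D_F(\lambda)$ is compact. Both outer extrema in (2) are then attained, and the two optimizers form a saddle point.

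iii) Now $D=D_F(\lambda)$ is not convex, so $F$ has at least two dates. Let $\hat D$ be its closed convex hull, and let $\mathbf 1$ be the vector of ones. We first find a function of the form $p(f)=\max_{i\le n}w^i\cdot(f-\mathbf 1)$ such that

$$\inf_{\hat D}p<\inf_Dp. \tag{6}$$

Take a convex combination $z$ of points of $D$ with $z\notin D$. Separate $\log z$ from $\lambda K_F$ by an open half-space $U=\{h:\nu\cdot h>c\}$, which contains $\log z$ and misses $\lambda K_F$. The set $W=e^U$ is open and connected, misses $D$, and meets $\hat D$.

Suppose first that $W$ contains a boundary point $x$ of $\hat D$. Since $\mathbf 1$ is interior to $D$, there is a linear form $\ell$ with $\ell(f-\mathbf 1)\le\ell(x-\mathbf 1)=1$ on $\hat D$. Put

$$p(f)=-\ell(f-\mathbf 1)+\|f-\mathbf 1-\ell(f-\mathbf 1)(x-\mathbf 1)\|_\infty .$$

Then $p(x)=-1$. On $D$, the function $p+1$ is the sum of two nonnegative terms, $1-\ell(f-\mathbf 1)$ and the norm. If both tended to zero along a sequence in $D$, that sequence would tend to $x$. This is impossible because $W$ is open, so (6) holds.

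Otherwise $W\subset\hat D$, by connectedness. There are two possibilities.

- If some $\nu_t<0$, put $p(f)=f_t-1+\max_{t'\ne t}|f_{t'}-1|$. Its infimum over positive vectors is $-1$, and every positive $f$ with $p(f)$ close enough to $-1$ lies in $W$.
- If $\nu\ge0$, put $p(f)=\max_t(1-f_t)$. It is unbounded below on positive vectors, and every positive $f$ with $p(f)$ negative enough lies in $W$.

In both cases (6) follows.

Set $w^i_m=-\sum_{t\in F}w^i_t$ and take $L>\max_{i,t}|w^i_t|$. For $t\in F\cup\{m\}$ define $l(t)=L$ and $b_i(t)=L+w^i_t$. Each bond has the same present value as the liabilities. Hence, in the plain balance sheet, $Q^*$ is the unit simplex and $V=\sum_iq_iw^i\cdot(f-\mathbf 1)$.

The right side of (2) is $\inf_Dp$. An affine function has the same infimum on $D$ and on $\hat D$, so the left side is at most $\inf_{\hat D}p$. By (6), the two sides differ. □

**Proof of Proposition 3.2.** Functional (3) is the derivative of $V(q^*,\cdot)$ at $k^*$. Since $\lambda K$ is convex, the conditions are necessary.

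Conversely, let $k\in\lambda K$, and let $h,h^*\in\lambda K_F$ correspond to $k,k^*$. By Theorem 3.1, the path $\log[(1-s)e^{h^*}+se^h]$ stays in $\lambda K_F$. Its velocity at $s=0$ is $e^{h-h^*}-\mathbf 1$. Minimality in (3) gives

$$0\le\sum_{t\in F}a_t(q^*)e^{h^*(t)}\big(e^{h(t)-h^*(t)}-1\big)=V(q^*,k)-V(q^*,k^*).\qquad\square$$

The next two proofs use the following lemma. Let $N$ be the gauge of $K_F$, so that $\lambda K_F=\{N\le\lambda\}$. For $h,u\in\mathbb R^F$ and small $|s|$, put

$$\psi_{h,u}(s)=N\big(h+\log(\mathbf 1+su)\big).$$

**Lemma A.1.** a) If $\psi_{h,u}$ has a strict local maximum at $0$, then $\lambda_F^*<N(h)$.

b) If $\psi_{h,u}$ has no local maximum at $0$ whenever $u\ne0$ and $0<N(h)<r$, then $\lambda_F^*\ge r$.

**Proof.** a) For small $s>0$, choose $\lambda$ with $\psi_{h,u}(\pm s)<\lambda<N(h)$. Then $D_F(\lambda)$ contains the two points $e^h(\mathbf 1\pm su)$ but not their midpoint. Apply Theorem 3.1 i).

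b) Fix $0<\lambda<r$. On the connected set $D_F(\lambda)\times D_F(\lambda)$, consider the continuous function

$$\mu(x,y)=\max_{0\le s\le1}N\big(\log[(1-s)x+sy]\big).$$

It is at most $\lambda$ on the diagonal. A value in $(\lambda,r)$ would be attained at an interior point $e^h$ of a segment. Then $u=(y-x)e^{-h}$ would contradict the hypothesis. Hence $\mu\le\lambda$ everywhere, and $D_F(\lambda)$ is convex. □

**Proof of Theorem 4.1.** Suppose that $\nu_t$ is the only positive coefficient of a facet. With $f=e^h$ and $f_m=1$, the corresponding inequality of $\lambda K_F$ reads

$$f_t\le e^{\lambda/\nu_t}\prod_{t'\ne t}f_{t'}^{-\nu_{t'}/\nu_t}.$$

The exponents are nonnegative and add up to one, so the right side is concave in $f$. If all facets are of this kind, $D_F(\lambda)$ is an intersection of convex sets for every $\lambda$.

Suppose instead that $\nu_t>0$ and $\nu_{t'}>0$ with $t\neq t'$. Define $v$ on $F\cup\{m\}$ by $v_t=1/\nu_t$, $v_{t'}=-1/\nu_{t'}$ and zero elsewhere. Put $u=v-v_m\mathbf 1$, so that $u_m=0$. By (4),

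$$\nu\cdot u=0,\qquad \nu\cdot u^2=1/\nu_t+1/\nu_{t'}>0.$$

Let $h$ lie in the relative interior of the corresponding facet of $\lambda K_F$. Near $h$ the gauge equals the linear form $\nu$, so

$$\psi_{h,u}(s)=\lambda-\tfrac12s^2\,\nu\cdot u^2+O(s^3).$$

Lemma A.1 gives $\lambda_F^*<\lambda$. Since $\lambda>0$ is arbitrary, $\lambda_F^*=0$. □

**Proof of Theorem 4.2.** i) At $s=0$, the first two derivatives of $\frac12\psi_{h,u}^2$ are

$$\langle h,u\rangle_F\qquad\text{and}\qquad\|u\|_F^2-\langle h,u^2\rangle_F .$$

If the first vanishes, the second is at least $(1-\kappa_F\|h\|_F)\|u\|_F^2$. Lemma A.1 b) gives $\lambda_F^*\ge1/\kappa_F$.

Now let $r>1/\kappa_F$, and let the unit vector $u$ attain $\kappa_F$. Take $h$ of norm $r$ in the direction of the component of $u^2$ orthogonal to $u$. The two derivatives are $0$ and $1-r\kappa_F<0$, so $\lambda_F^*<r$. Hence $\lambda_F^*=1/\kappa_F$.

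It remains to prove that $\kappa=\sup_F\kappa_F$. Extending a vector of $\mathbb R^F$ with minimal norm shows that $\kappa_F\le\kappa$. Conversely, suppose that $\kappa'=\sup_F\kappa_F$ is finite. Let $\|u\|=1$, and choose $t_0$ with $u(t_0)\ne0$. For $F\ni t_0$, the sets

$$\{c\in\mathbb R:\|u^2-cu\|_F\le\kappa'\}$$

are nonempty and compact, and they decrease as $F$ grows. They therefore have a common point $c$. The sets

$$\{v\in H:\|v\|\le\kappa',\ v=u^2-cu\text{ on }F\}$$

are then nonempty, weakly compact and decreasing. A common point of these sets equals $u^2-cu$. Thus $u^2\in H$ and $\kappa\le\kappa'$.

ii) If $\kappa<\infty$, then $H$ contains all squares of its elements, and hence all products.

Conversely, let $H$ be closed under products. Point evaluations are continuous, so multiplication is separately continuous by the closed graph theorem. By uniform boundedness there is $M$ with

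$$\|uv\|\le M\|u\|\,\|v\|. \tag{7}$$

Hence $\kappa\le M$. Taking minimal extensions shows that (7) also holds for every $\|\cdot\|_F$.

iii) It is enough to consider $F=\{t,t'\}$. Let $S$ be the Gram matrix of $P,P'\in\mathbb R^2$, with $|P|^2=S_{tt}$. The unit vectors are $u=(P\cdot e,P'\cdot e)$ with $e=(\cos\theta,\sin\theta)$. The distance from $u^2$ to $\mathbb Ru$ is the area spanned by $u$ and $u^2$, namely

$$\frac{|u_tu_{t'}(u_t-u_{t'})|}{|\det(P,P')|}=\frac{|P|\,|P'|\,|P-P'|}{|\det(P,P')|}\ \Big|\prod_{j=1}^3\cos(\theta-\theta_j)\Big|$$

for suitable angles $\theta_j$.

The product of cosines equals $\frac14\cos(3\theta-\sum_j\theta_j)$ plus terms of frequency one. Averaging over three angles $2\pi/3$ apart removes those terms, so its maximum is at least $1/4$. Finally, $|\det(P,P')|\le|P'|\,|P-P'|$. Therefore $\kappa_F\ge|P|/4$. □

**Proof of Theorem 4.3.** Here $H$ consists of the absolutely continuous $u$ with $u(m)=0$ and $E=\int_0^Tu'^2<\infty$, and $\|u\|^2=E/T$. By Theorems 3.1 and 4.2, we must prove that $\kappa=2T/\pi$.

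Let $u$ have range $[c-R,c+R]$. Since $u$ crosses its whole range,

$$\int_0^T\sqrt{R^2-(u-c)^2}\,|u'|\,dt\ge\int_{-R}^R\sqrt{R^2-x^2}\,dx=\frac{\pi R^2}{2}.$$

The Cauchy–Schwarz inequality now gives⁴

$$\int_0^T(u-c)^2u'^2=R^2E-\int_0^T\big(R^2-(u-c)^2\big)u'^2\le R^2E-\frac{\pi^2R^4}{4T}\le\frac{TE^2}{\pi^2}. \tag{8}$$

Hence

$$\|u^2-2cu\|^2=\frac4T\int_0^T(u-c)^2u'^2\le\frac{4E^2}{\pi^2}=\Big(\frac{2T}{\pi}\Big)^2\|u\|^4,$$

and $\kappa\le2T/\pi$.

For the reverse inequality, let $v:[0,T]\to[-1,1]$ be the inverse of the function $x\mapsto\frac{2T}{\pi}\int_{-1}^x\sqrt{1-y^2}\,dy$. It is absolutely continuous, and $v'=\pi/(2T\sqrt{1-v^2})$. Using $v$ as the variable of integration, we obtain

$$\int_0^Tv'^2=\frac{\pi^2}{2T},\qquad\int_0^Tv\,v'^2=0,\qquad\int_0^Tv^2v'^2=\frac{\pi^2}{4T}.$$

For $u=v-v(m)$ we have $\|u\|^2=\pi^2/(2T^2)$ and

$$\inf_c\|u^2-cu\|^2=\inf_{c'}\frac4T\int_0^T(v-c')^2v'^2=\frac{\pi^2}{T^2}.$$

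Therefore $\kappa\ge(\pi/T)/\|u\|^2=2T/\pi$. □

**Proof of Theorem 5.1.** We omit the subscript $F$ from norms, and write $B=\lambda K_F$ and $g(h)=ae^h$. Scale $a$ to have dual norm $\|a\|_*=1$. The letters $c$ and $C$ denote positive constants depending only on $\lambda$, $\kappa$ and the constant $M$ of (7).

For $h\in B$, multiplication by $e^{\pm h}$ has norm at most $e^{\lambda M}$. In particular $c\le\|g(h)\|_*\le C$.

Let $y$ minimize $\varphi$ on $B$. The gradient never vanishes, so $\|y\|=\lambda$ and $g(y)\cdot v=-\mu\langle y,v\rangle$ for all $v$, where $\mu=\|g(y)\|_*/\lambda\ge c$. Fix $x\in B$ with $x\ne y$, and put

$$E=\varphi(x)-\varphi(y),\qquad\rho=\|e^y-e^x\|\le C.$$

The path $h(s)=\log[(1-s)e^x+se^y]$ stays in $B$. Its velocity $u(s)=(e^y-e^x)e^{-h(s)}$ satisfies $c\rho\le\|u(s)\|\le C\rho$ and $u'=-u^2$.

*Step 1: $E\ge c\rho^2$.* Let $J(s)=\frac12\|h(s)\|^2$ and $\gamma(s)=\langle u^2,u\rangle/\|u\|^2$. Then $|\gamma|\le C$ and $\|u^2-\gamma u\|\le\kappa\|u\|^2$. Hence

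$$J''+\gamma J'=\|u\|^2-\langle h,u^2-\gamma u\rangle\ge(1-\lambda\kappa)\|u\|^2\ge c\rho^2.$$

The factor $A(s)=\exp\int_0^s\gamma$ lies between $c$ and $C$. Multiplying by it and integrating over $[s,1]$ gives

$$A(s)J'(s)\le A(1)J'(1)-c\rho^2(1-s).$$

Divide by $A(s)$ and integrate over $[0,1]$. Since $J(1)\ge J(0)$, we obtain $J'(1)\ge c\rho^2$. Finally, $E=-g(y)\cdot u(1)=\mu J'(1)$.

*Step 2.* Let $\hat x$ minimize the linear form $g(x)$ on $B$; this is the point used by the algorithm. Put $G=g(x)\cdot(x-\hat x)$. We have $g(x)\cdot u(0)=-E$ and $\|h''\|\le C\rho^2$. Thus, for $0\le s\le1$,

$$G\ge g(x)\cdot(x-h(s))\ge sE-Cs^2\rho^2.$$

By Step 1, a small fixed $s$ gives $G\ge cE$. Also,

$$G=\frac{\|g(x)\|_*}{2\lambda}\big(\|\hat x-x\|^2+\lambda^2-\|x\|^2\big)\ge c\|\hat x-x\|^2.$$

*Step 3.* On $B$, the second derivative of $\varphi$ in direction $v$ is $g(h)\cdot v^2\le C\|v\|^2$. Therefore, for $0\le\theta\le1$,

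$$\varphi(x+\theta(\hat x-x))\le\varphi(x)-\theta G+C\theta^2G.$$

A small fixed $\theta$ lowers $\varphi$ by at least $cE$, and the line search does at least as well. □

**Proof of Theorem 5.2.** i) We use Theorem 4.3.13 of Grötschel, Lovász and Schrijver (1988). It states that a convex function, given by an evaluation oracle, can be minimized to any accuracy in oracle-polynomial time over a convex body given by a weak membership oracle, an inscribed ball and a bounding radius.

The set $D_F(\lambda)$ is convex by Theorem 3.1, and lies in $[e^{-4},e^4]^F$ by Theorem 4.2 iii). It contains a ball about $\mathbf 1$ whose radius has polynomial binary length. Weak membership is decided by approximating $\log f$ and evaluating the quadratic form.

Since the surplus is affine in $f$, we can thus evaluate $\overline V$ to any accuracy in polynomial time. As a function of the weights of the given portfolios, $\overline V$ is concave, with a Lipschitz constant of polynomial binary length. A second application of the theorem maximizes it over the simplex of weights.

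ii) We may take $\varepsilon\in(0,1]$ rational. Consider a graph on $\{1,\dots,d\}$ with edge set $\mathcal E$ and clique number $\omega$, whose computation is NP-hard. Adding isolated vertices, we may assume that $d$ is large. Write $|\cdot|$ for the Euclidean norm and put $p(x)=\sum_{\{i,j\}\in\mathcal E}x_i^2x_j^2$. By the theorem of Motzkin and Straus (1965),

$$\max_{|x|=1}p(x)=\beta,\qquad\text{where }\beta=\tfrac12(1-1/\omega).$$

Set

$$\eta=\varepsilon/4,\qquad\lambda=1+\eta,\qquad s=d^{-3},\qquad\delta=d^{-14},\qquad\rho=d^{-25}.$$

All implied constants below depend only on $\varepsilon$.

*The shocks.* Let $\mathcal A$ be the set of nonzero $\alpha\in\{0,1,2\}^d$ with at most two nonzero entries. It has $2d^2$ elements. Take two dates $(j,+)$ and $(j,-)$ for each vertex $j$, and one date for each $\alpha\in\mathcal A$. Introduce linear coordinates $(x,y,w)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^{\mathcal A}$ on $\mathbb R^F$ by

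$$h(j,\pm)=\pm\delta x_j+\delta^2y_j,\qquad h(\alpha)=s(\alpha\cdot x+w_\alpha).$$

With $z=\sum_jy_j$ and $y^\perp=y-(z/d)\mathbf 1$, define $S$ through the norm

$$\|h\|^2=|x|^2+z^2+\eta^2|y^\perp|^2+|w|^2.$$

On the ball of radius $\lambda$, all of $|x|$, $|y|$ and $|w|$ are $O(1)$.

*The critical size.* Let $u$ have norm one and coordinates $(x,y,w)$. The coordinates of $u^2$ are

$$x'=2\delta^2xy,\qquad y'=x^2+\delta^2y^2,\qquad w'_\alpha=s(\alpha\cdot x+w_\alpha)^2-\alpha\cdot x'.$$

The vector with coordinates $(0,x^2,0)$ has norm at most $1+\eta$. The remainder has norm $O(d(s+\delta^2))=O(d^{-2})$. Therefore, for large $d$,

$$\lambda\kappa_F\le(1+\eta)^2+O(d^{-2})\le1+\varepsilon.$$

That is, $\lambda\le(1+\varepsilon)\lambda_F^*$.

*The balance sheet.* Define coefficients $g_\alpha$ by the polynomial identity

$$s^{-4}\sum_{\{i,j\}\in\mathcal E}(X_i-1)^2(X_j-1)^2=\sum_{\alpha\in\mathcal A}g_\alpha(X^\alpha-1).$$

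They satisfy $\sum_\alpha|g_\alpha|=O(d^{14})$. Let $\Phi=\Phi_0+\rho\Phi_1$, where

$$\Phi_0=\frac1{2\delta^2}\sum_j\big(e^{h(j,+)}+e^{h(j,-)}-2\big),\qquad\Phi_1=\sum_{\alpha\in\mathcal A}g_\alpha\big(e^{h(\alpha)}-1\big).$$

As in the proof of Theorem 3.1 iii), $-\Phi$ is the surplus of a plain balance sheet with one bond. Its maxmin value is $-\max_{\|h\|\le\lambda}\Phi$. All the data have numerators and denominators bounded by a polynomial in $d$.

*The value.* On the ball, Taylor's formula gives

$$\Phi_0=z+\tfrac12|x|^2+O(\delta^2).$$

When $w=0$ we have $\Phi_1=p\big((e^{sx}-\mathbf 1)/s\big)=p(x)+O(s)$. Restoring $w$ changes $\Phi_1$ by $O(s|w|\sum_\alpha|g_\alpha|)$. Consequently,

$$\Phi=z+\tfrac12|x|^2+\rho\,p(x)+O(\rho d^{11}|w|)+O(d^{-28}). \tag{9}$$

Put $\Phi^*=\frac12(\lambda^2+1)+\rho\beta(\lambda^2-1)^2$. Choose $y=\mathbf 1/d$, $w=0$, and let $x$ maximize $p$ on the sphere $|x|^2=\lambda^2-1$. This point has norm $\lambda$, and (9) gives $\Phi=\Phi^*+O(d^{-28})$ there.

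For an arbitrary point of the ball, let

$$\Delta=\lambda^2+1-2z-|x|^2=(z-1)^2+\eta^2|y^\perp|^2+|w|^2+(\lambda^2-\|h\|^2).$$

The last four terms are nonnegative, and $\Delta=O(1)$. Hence $|w|\le\sqrt\Delta$ and

$$|x|^2=\lambda^2-1+2(1-z)-\Delta\le\lambda^2-1+2\sqrt\Delta.$$

It follows that $p(x)\le\beta(\lambda^2-1)^2+O(\sqrt\Delta)$. By (9),

$$\Phi\le\Phi^*-\tfrac12\Delta+O(\rho d^{11}\sqrt\Delta)+O(d^{-28}).$$

Maximizing over $\Delta\ge0$, the two middle terms contribute at most $O(\rho^2d^{22})=O(d^{-28})$. Thus $\max\Phi=\Phi^*+O(d^{-28})$.

Different values of $\omega\le d$ give values of $\Phi^*$ that are at least $\frac12(\lambda^2-1)^2d^{-27}$ apart. For large $d$, the maxmin value with accuracy $\tau=d^{-28}$ therefore determines $\omega$. □

## References

Averkov, G., J. Ellwanger, T. Theobald and T. de Wolff. "Nonnegativity of Polynomials with Newton Simplex over $\mathcal A$-convex Sets." arXiv:2504.10302 (2025).

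Balbás, A. and A. Ibáñez. "Maxmin Portfolios in Financial Immunization." Working Paper 95-28, Universidad Carlos III de Madrid (1995).

Balbás, A. and R. Romera. "Hedging Interest Rate Risk by Optimization in Banach Spaces." *Journal of Optimization Theory and Applications*, 132 (2007).

Bierwag, G.O. and C. Khang. "An Immunization Strategy is a Minimax Strategy." *The Journal of Finance*, 34 (1979).

Boyd, D.W. "Best Constants in a Class of Integral Inequalities." *Pacific Journal of Mathematics*, 30 (1969).

Chandrasekaran, V. and P. Shah. "Relative Entropy Relaxations for Signomial Optimization." *SIAM Journal on Optimization*, 26 (2016).

De Vries, T. and A.A. Toda. "Robust Asset-Liability Management." arXiv:2310.00553, version of September 2026.

Fatkhullin, I., N. He and Y. Hu. "Stochastic Optimization under Hidden Convexity." arXiv:2401.00108 (2024).

Fisher, L. and R. Weil. "Coping with the Risk of Interest-Rate Fluctuations: Returns to Bondholders from Naive and Optimal Strategies." *Journal of Business*, 44 (1971).

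Fong, H.G. and O.A. Vasicek. "A Risk Minimizing Strategy for Portfolio Immunization." *The Journal of Finance*, 39 (1984).

Frank, M. and P. Wolfe. "An Algorithm for Quadratic Programming." *Naval Research Logistics Quarterly*, 3 (1956).

Grötschel, M., L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Berlin: Springer (1988).

Levitin, E.S. and B.T. Polyak. "Constrained Minimization Methods." *USSR Computational Mathematics and Mathematical Physics*, 6 (1966).

Lim, Y. and M. Pálfia. "Matrix Power Means and the Karcher Mean." *Journal of Functional Analysis*, 262 (2012).

Luxenberg, E., P. Schiele and S. Boyd. "Robust Bond Portfolio Construction via Convex-Concave Saddle Point Optimization." arXiv:2212.02570, version of January 2024.

Motzkin, T.S. and E.G. Straus. "Maxima for Graphs and a New Proof of a Theorem of Turán." *Canadian Journal of Mathematics*, 17 (1965).

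Polyak, B.T. "Convexity of Nonlinear Image of a Small Ball with Applications to Optimization." *Set-Valued Analysis*, 9 (2001).

Prisman, E.Z. "Immunization as a Maxmin Strategy: A New Look." *Journal of Banking and Finance*, 10 (1986).

Redington, F.M. "Review of the Principles of Life-Office Valuations." *Journal of the Institute of Actuaries*, 78 (1952).

Reißig, G. "Convexity of Reachable Sets of Nonlinear Ordinary Differential Equations." *Automation and Remote Control*, 68 (2007).

Shiu, E.S.W. "Immunization of Multiple Liabilities." *Insurance: Mathematics and Economics*, 7 (1988).

Sion, M. "On General Minimax Theorems." *Pacific Journal of Mathematics*, 8 (1958).

## Footnotes

¹ This is the closure in $L^1$ of the smooth shocks with $k'\le1$. Taking the closure does not change either side of (2).

² For convex objectives with nonvanishing gradient on strongly convex sets, linear convergence of this method goes back to Levitin and Polyak (1966), whose estimate we follow in Step 3. The comparison along a hidden segment in Step 2 is in the spirit of Fatkhullin, He and Hu (2024).

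³ The fixed point equation is the scalar case of the one by which Lim and Pálfia (2012) define power means.

⁴ Inequality (8) is a centered variant of the Opial-type inequalities whose best constants were found by Boyd (1969).
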